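# Minimax-Optimal Semiparametric Nonlinear Pricing: A Whole Tariff Is Easier to Learn than One Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a divisible good may set any price for each quantity and observes only the quantity bought. Valuations are linear in $d$ arbitrary covariates plus a random shock, and marginal utility declines with quantity. The coefficients, the shock distribution and the utility function are all unknown. We determine the minimax regret against the optimal nonlinear tariff up to logarithmic factors. It is $T^{1/3}+d$ for arbitrary bounded shocks and $T^{1/(2\beta-1)}+d$ for a $\beta$-Hölder shock distribution with $\beta\ge2$. The second rate is attained in polynomial time. Neither result requires unimodal revenue or diverse covariates. In the same model, learning the best per-unit price costs $\Omega(\sqrt T)$ at every smoothness level.

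**Keywords:** contextual dynamic pricing; nonlinear tariffs; quantity feedback; shape-free revenue; minimax regret.

## 1 Introduction

A seller who does not know demand must learn it from the prices she charges. In the semiparametric version of this problem, a customer's valuation is a linear function of observed covariates plus a shock with an unknown distribution. Gong et al. (2026) extend this model from purchase indicators to purchase quantities. For a $\beta$-smooth demand link, with no restriction on the shape of revenue, they show that the minimax regret is of order $T^{(\beta+1)/(2\beta+1)}$. Unimodal revenue or diverse covariates can lower the exponent, but the resulting guarantees remain of order at least $\sqrt T$ when the coefficients are unknown (Fan et al., 2026; Chai et al., 2026).

In all of this work the seller quotes one price per unit. Once customers choose how much to buy, that is generally the wrong instrument. Revenue is maximized by a nonlinear tariff, such as a schedule of quantity discounts (Mussa and Rosen, 1978; Maskin and Riley, 1984). The optimal tariff depends on two unknown functions, the shock distribution and the customer's utility for quantity. One might therefore expect it to be much harder to learn than a single price.

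This paper shows that it is easier. We take the quantity response to come from utility maximization with diminishing marginal utility. Regret against the optimal tariff is then of order $T^{1/3}$ for any bounded shock distribution, and the exponent tends to zero as smoothness grows.

Three difficulties have to be overcome. The first is multimodality. The revenue from any one unit may have distant modes or a flat top. We show that these degeneracies average out across units, so that revenue has quadratic growth as a function of the whole tariff, for every valuation distribution.

The second difficulty is that a purchased quantity confounds the customer's valuation with the unknown utility. We sell the good in packages, each with a small optional top-up that reveals the marginal value at the chosen package. Customers who are nearly indifferent between two packages then reveal how much marginal utility falls from one to the next.

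The third difficulty is that such customers may never appear. A threshold between packages can lie in a gap of the distribution, or beside an atom that is expensive to cross. We perturb the thresholds and reward pricing rules that produce informative customers. A rule that is optimal for the perturbed problem always earns this reward, and the reward offsets the cost of not knowing the utility.

## 2 Contributions and Related Literature

**Contributions.** There are three.

- **Minimax rates for learning a tariff.** The regret is $\widetilde\Theta(T^{1/3}+d)$ for arbitrary shocks and $\widetilde\Theta(T^{1/\max\{3,2\beta-1\}}+d)$ for every smoothness $\beta\ge1$. The lower bounds hold even for a seller who knows the utility and observes past valuations. Unknown utility and quantity feedback therefore cost only logarithmic factors.
- **Quadratic growth without shape assumptions.** Proposition 3.5 shows that tariffs automatically have an analogue of the strong unimodality that single-price analyses assume.
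- **A separation from per-unit pricing.** A seller restricted to per-unit prices has regret $\Omega(\sqrt T)$, even against the best per-unit price.

### 2.1 Related Literature

**Semiparametric contextual dynamic pricing.** Table 1 lists the closest regret bounds. The rows differ in demand model and benchmark, so our rates do not contradict the lower bounds in those papers. Our quantity response is the noiseless, utility-maximizing case of that in Gong et al. (2026). Proposition 5.5 compares tariffs with per-unit prices inside one model.

*Table 1. Regret bounds, without logarithms and dependence on $d$.*

| Work | Instrument | Contexts | Smoothness | Revenue geometry | Regret |
|---|---|---|---|---|---|
| Tullii et al. (2024) | Price | Arbitrary | $\beta=1$ | General | $T^{2/3}$ |
| Xu and Wang (2026) | Price | Stochastic | None | General | $T^{2/3}$ |
| Gong et al. (2026) | Unit price | Arbitrary | $\beta\ge1$ | General | $T^{\frac{\beta+1}{2\beta+1}}$ |
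| Fan et al. (2026) | Price | Arbitrary | $\beta\ge2$ | Strongly unimodal | $T^{\frac{2\beta-1}{4\beta-3}}$ |
| Chai et al. (2026) | Price | Diverse | $\beta\ge2$ | Strictly regular | $T^{\max\{\frac12,\frac3{2\beta+1}\}}$ |
| Dai et al. (2026) | Lottery menu | None | None | General | $T^{1/2}$ |
| This paper | Tariff | Arbitrary | None | General | $T^{1/3}$ |
| This paper | Tariff | Arbitrary | $\beta\ge2$ | General | $T^{\frac1{2\beta-1}}$ |

**Menus and nonlinear pricing.** Dai et al. (2026) show that lottery menus are as useful as observing valuations. Their customers have a known linear utility, and the benchmark is a single price. They obtain $\sqrt T$ in general and $T^{1/3}$ under a monotone hazard rate. Like them, we use the link between optimality of a price and the probability mass next to it. Balcan and Beyhaghi (2023) learn menus of bounded length, and Chen et al. (2024) learn price curves for finitely many buyer types. Luo et al. (2018) and Centorrino et al. (2026) estimate preferences from offline tariff data. Berg and Ehtamo (2009) give a numerical method that measures marginal valuations with test bundles near the current menu, which anticipates our top-ups. We know of no earlier minimax rate with both the utility and the type distribution nonparametric.

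**Tools.** The unit-by-unit decomposition of revenue and the $K^{-2}$ loss of $K$-part tariffs are classical (Wilson, 1993). The top-up is a deterministic form of the mechanism of Becker et al. (1964). Inferring preferences from behavior at a notch is familiar in public finance (Kleven and Waseem, 2013). Second-order bounds for exponential weights, and the fast rates they give under a variance condition, appear in Cesa-Bianchi et al. (2007) and Koolen et al. (2016).

**Organization.** Section 3 gives the model and its geometry, Section 4 the policies, and Section 5 the regret bounds. Proofs are in the appendix.

## 3 Problem Formulation

**Notation.** Let $[n]=\{1,\dots,n\}$, let $\Pi_I$ be projection onto an interval $I$, and put $\bar G(w)=G([w,\infty))$ for a law $G$. The operators $\mathbb E_t$ and $\mathbb P_t$ condition on the current covariate and the entire past, including past valuations. Constants, including those in $\lesssim$, depend only on the known parameters $\mu,L,\kappa$ below, and on $\beta,L_F$ when smoothness is assumed. Throughout, $1\le d\le T$ and $T$ exceeds a large constant.

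**Basic Model.** In period $t\in[T]$ the seller observes $x_t\in\mathbb R^d$, which may depend arbitrarily on the past. The customer's valuation is
$$v_t=u_t+\epsilon_t,\qquad u_t=x_t^\top\theta_\star .$$
The shock $\epsilon_t$ has an unknown mean-zero distribution function $F$. It is independent of the past, of $x_t$ and of the seller's current randomization. Let $G_t$ be the law of $v_t$ under $\mathbb P_t$.

**Assumption 3.1 (Bounded valuations).** $\|x_t\|_2\le1$, $\|\theta_\star\|_2\le T$, and $v_t\in[0,1]$.

A *tariff* is a continuous function $P\ge0$ on a compact set of offered quantities in $[0,1]$, with $P(0)=0$. The seller posts a tariff $P_t$ and observes the purchase $y_t$, which is the largest maximizer of
$$v_tz-\int_0^zc(s)\,ds-P_t(z).$$

**Assumption 3.2 (Diminishing marginal utility).** The unknown function $c$ satisfies $c(0)=0$ and $\mu(s'-s)\le c(s')-c(s)\le L(s'-s)$ for $s<s'$, where $\mu>0$.

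Under a per-unit price $p$ this gives $y_t=q(v_t-p)$, where $q$ is the inverse of $c$ clipped to $[0,1]$. This is the surplus-index response of Gong et al. (2026).

**Assumption 3.3 (Every unit has a market).** $\bar G_t(c(1)+\kappa)\ge\kappa$ for all $t$, where $\kappa>0$.

This holds whenever $u_t\ge c(1)+2\kappa$, that is, when the average customer values even the last unit.

**Revenue and Regret.** A *schedule* is a nondecreasing map $\tau:[0,1]\to[0,3]$, where $\tau(s)$ is the lowest valuation that buys unit $s$. Its allocation is $z_\tau(v)=\int_0^1\mathbf 1\{v\ge\tau(s)\}\,ds$. Since $\int_0^vz_\tau=\int_0^1(v-\tau(s))_+ds$, we have
$$R(\tau,v):=\int_0^1(\tau(s)-c(s))\mathbf 1\{v\ge\tau(s)\}\,ds=vz_\tau(v)-\int_0^{z_\tau(v)}c-\int_0^vz_\tau .\tag{1}$$

Under any tariff, the purchase is nondecreasing and right-continuous in $v$, so it equals $z_\tau(v)$ for some schedule. The customer's surplus is convex in $v$, vanishes at $0$, and has subgradient $z_\tau(v)$. Hence the payment is $R(\tau,v)$. Conversely, any schedule $\tau\ge c$ is implemented by $P(z)=\int_0^z(\tau-c)$.

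Define $\mathrm{OPT}(G)=\sup_\tau\mathbb E_GR(\tau,v)$ and $\mathrm{Gap}_G(\tau)=\mathrm{OPT}(G)-\mathbb E_GR(\tau,v)$. By Proposition 3.5, $\mathrm{OPT}(G_t)$ is attained by a tariff. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}(G_t)-P_t(y_t)\big).$$
The conditional expected regret of each period lies in $[0,1]$.

**Regularity.** Smoothness is optional, and we assume nothing about the shape of revenue.

**Definition 3.4 (Instance classes).** The class $\mathcal P$ contains all instances satisfying Assumptions 3.1–3.3. For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, the subclass $\mathcal P_\beta$ also requires $|F^{(k)}(w)-F^{(k)}(w')|\le L_F|w-w'|^{\beta-k}$ on $\mathbb R$.

For $\beta\ge2$ the density $f$ vanishes outside $[-1,1]$. It is therefore $L_1$-Lipschitz and bounded by $L_1$, for a known constant $L_1$.

Call a law $G$ on $[-1,2]$ *admissible* if $\bar G(c(1)+\kappa)\ge\kappa/2$. Put $\rho=\kappa^2/12$ and $\mathcal A=[-\rho,c(1)+\rho]$. For $a\in\mathcal A$, let $\tau_G(a)$ be any maximizer of $w\mapsto(w-a)\bar G(w)$.

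**Proposition 3.5 (Geometry of tariff revenue).** *Let $G$ be admissible.*

*(a) The map $\tau_G$ is nondecreasing. For $w=\tau_G(a)$ and $0<\delta\le1$,*
$$w\ge a+3\rho,\qquad \bar G(w)\ge\rho,\qquad G([w,w+\delta))\ge\rho\delta/4 .$$

*(b) The schedule $\tau^\star=\tau_G\circ c$ is optimal. If $\alpha:[0,1]\to\mathcal A$ is nondecreasing and $|\alpha-c|\le\delta$, then $\mathrm{Gap}_G(\tau_G\circ\alpha)\le2\delta^2/\mu$.*

*(c) There is a constant $C_1$ such that every schedule satisfies*
$$\mathbb E_G(z_\tau-z_{\tau^\star})^2+\|\tau-\tau^\star\|_1^2+\mathbb E_G\big(R(\tau,v)-R(\tau^\star,v)\big)^2\le C_1\,\mathrm{Gap}_G(\tau).$$

*(d) If $G'$ is admissible and $v'\le v+\delta$ for some coupling of $v'\sim G'$ and $v\sim G$, then $\mathrm{OPT}(G')\le\mathrm{OPT}(G)+\delta$.*

**Remark 3.6 (Strong unimodality).** Part (c) allows atoms, gaps, and the flat revenue curves behind the lower bound of Gong et al. (2026). Unit $s$ is priced as if it had cost $c(s)$, and a flat top at one cost disappears at every other cost. Some curvature is necessary: for $c\equiv0$, the $\sqrt T$ lower bound of Dai et al. (2026) applies.

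## 4 Algorithm

Both policies use the same tariffs and the same estimator of $c$, so we describe these first. Put $\zeta=T^{-6}$ and $\nu=T^{-4}$.

### 4.1 Package Tariffs and Pilot Estimation

Split $[0,1-\zeta]$ into blocks with endpoints $0=z_0<\dots<z_K$ and lengths $\Delta_k\in[1/T,\rho/(4L)]$. Given block prices $p_k\ge\rho/2$, offer
$$P(z_k+\zeta m)=\sum_{j\le k}\Delta_jp_j+\zeta m^2/2,\qquad k=0,\dots,K,\quad m\in[0,1].\tag{2}$$
This tariff is increasing. The purchase reveals the package $k$ and the top-up $m$. We write $m_t$ for the top-up in period $t$ and $\bar y_t$ for the package quantity.

Let $c_k$ be the average of $c$ over block $k$. Define
$$\sigma_k=p_k+c_k,\qquad a_k=c(z_k)-c_k,\qquad b_k=c_k-c(z_{k-1}).$$
The number $\sigma_k$ is the true threshold of block $k$. We identify a nondecreasing vector of thresholds with the step schedule that equals $3$ on $(1-\zeta,1]$. Leaving that interval unsold costs at most $2\zeta$.

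Suppose that $\sigma$ is nondecreasing and that $\sigma_j$ is at least $\eta\ge20\nu$ away from its neighbors. We say that block $j$ gets a *right $\eta$-hit* if $v-\sigma_j\in[\eta/16,\eta/8]$, and a *left $\eta$-hit* if $\sigma_j-v\in[\eta/16,\eta/8]$.

**Lemma 4.1 (What a purchase reveals).** *Suppose that valuation $v\in[0,1]$ chooses $(k,m)$.*

*(a) $0\le v-m-c(z_k)\le\nu$.*

*(b) If $\sigma$ is nondecreasing, every block with $\sigma_j<v-\nu$ is bought.*

*(c) $a_k\ge p_k-m-2\nu$ if $k\ge1$, and $b_{k+1}\ge m-p_{k+1}-\nu$ if $k<K$. A right $\eta$-hit on block $j$ yields such a bound within $\eta/4$ of $a_j$. A left $\eta$-hit does the same for $b_j$.*

Let $\hat a_k$ and $\hat b_k$ be the largest lower bounds recorded so far, starting from zero. Set
$$\hat c(z_k)=\sum_{j\le k}(\hat a_j+\hat b_j),\qquad \hat c_k=\hat c(z_k)-\hat a_k.\tag{3}$$
Every increment is underestimated. Hence both $\hat c_k$ and $c_k-\hat c_k$ are nonnegative and nondecreasing in $k$.

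The *pilot tariff* uses blocks of equal length $\Delta$ and one common price, drawn uniformly from $[\kappa/2,2]$.

**Lemma 4.2 (Pilot).** *If $20\nu\le\eta\le\mu\Delta$, then in a pilot period each block gets each kind of $\eta$-hit with conditional probability at least $\kappa\eta/32$.*

### 4.2 Perturbed Exponential Weights for Arbitrary Shocks

Use $K=\lceil T^{1/3}\rceil$ blocks of equal length $\Delta$. A pricing *rule* $\phi$ consists of:

- a point $\theta$ in a minimal $T^{-3}$-net of the ball of radius $T$;
- integers $\gamma_1,\dots,\gamma_K\in\{0,\dots,K\}$;
- numbers $w_{-K},\dots,w_K\in T^{-3}\mathbb Z\cap[-2,2]$.

The set $\Phi$ of rules has $\log|\Phi|\lesssim(K+d)\log T$. In period $t$, with $u=\Pi_{[0,1]}(x_t^\top\theta)$, rule $\phi$ proposes the thresholds
$$\tau_k^\phi=\max\Big\{\hat c_k+\rho,\ \max_{j\le k}\big(u+w_{\gamma_j-\lfloor Ku\rfloor}\big)\Big\}.\tag{4}$$
Let $\Lambda=3200/\rho$, $\lambda=\min\{1/(3+\Lambda),1/(6C_1)\}$ and $\ell=160e^5\log T$.

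**Algorithm 1.** Set $\delta=\rho/(12\log T)$ and $\eta_k=\delta/(4K)$ for all $k$. Post the pilot tariff for $\lceil128\log T/(\kappa\eta_1)\rceil$ periods. Then repeat the following phase until period $T$.

1. Compute (3) and freeze it for the phase. Put $W=3\delta\log T$. Reset the weights $Q$ on $\Phi$ to uniform and the counters $X_k$ to zero. Let the set of open blocks be $O=[K]$ if $\delta>1/T$, and $O=\emptyset$ otherwise.
2. While $\sum_{k\in O}\eta_k>\delta/16$ or $\delta\le1/T$, play one period as follows.
   - Draw $\phi_t\sim Q$. Independently draw from the density $e^{-|\xi|/\delta}/(2\delta)$, and clip the draw to $[-W,W]$ to get $\xi_t$.
   - Post (2) with $p_k=\tau^{\phi_t}_k+\xi_t-\hat c_k-3\delta+\eta_k+2\sum_{j<k}\eta_j$.
   - Set $\hat v_t=m_t+\hat c(\bar y_t)+\delta$. For every rule, compute a revenue score and a bonus:
   $$g_t(\phi)=\Delta\sum_k(\tau_k^\phi-\hat c_k)\mathbf 1\{\hat v_t-\xi_t\ge\tau^\phi_k\},\qquad B_t(\phi)=\sum_{k\in O}\frac{\eta_k}{\delta}e^{-|\hat v_t-\tau^\phi_k|/\delta}.$$
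   - Multiply $Q(\phi)$ by $\exp\{\lambda(g_t(\phi)+\Lambda B_t(\phi))\}$ and renormalize.
   - For $k\in O$, add the $k$th summand of $B_t(\phi_t)$ to $X_k$. Remove $k$ from $O$ if $X_k\ge\ell$.
3. Divide $\eta_k$ by $4$ for each removed block, and halve $\delta$.

There are at most $1+\log_2T$ phases. Step 3 preserves the inequality $\sum_k\eta_k\le\delta/4$. In every phase, $\delta\ge1/(2T)$, $\eta_k\ge\delta^2/(4K)\ge20\nu$, and $p_k\ge\rho-W-3\delta\ge\rho/2$.

Call a phase *valid* if its frozen estimates satisfy $a_k-\hat a_k\le\eta_k$ and $b_k-\hat b_k\le\eta_k$ for all $k$.

**Lemma 4.3 (Confidence bound).** *All phases are valid with probability at least $1-1/T$. In a valid phase,*
$$v_t\le\hat v_t\le v_t+\delta,\qquad \sigma_k=\tau_k^{\phi_t}+\xi_t-o_k,\qquad \sigma_{k+1}-\sigma_k\ge\eta_k+\eta_{k+1},\tag{5}$$
*where $o_k\in[2\delta,3\delta]$ is fixed throughout the phase.*

### 4.3 Plug-in Pricing for Smooth Shocks

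For $\beta\ge2$ the seller can optimize against an estimated density. Let $J$ be a large integer constant, and then let $C_0$ be a large constant. Epoch $i=0,1,\dots$ uses
$$n_i=2^i\lceil C_0d\log T\rceil,\qquad h_i=\Big(\frac{\log T}{n_i}\Big)^{\frac1{2\beta-1}},\qquad\delta_i=h_i^{\beta-1}.$$
It lasts $n_i$ periods and has $\lceil1/\delta_i\rceil$ *fine blocks* of equal length $\Delta\in[\delta_i/2,\delta_i]$. Fix a Lipschitz kernel $\mathsf k$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$.

**Algorithm 2.** In epoch $i$, take $\hat c$ and $\hat f$ from the preceding epoch. In each period, do the following.

1. If $i\ge1$, forecast the index by
$$\hat u_t=\Pi_{[0,1]}\Big(x_t^\top\big(T^{-2}I+\textstyle\sum_{s\le t}x_sx_s^\top\big)^{-1}\sum_{s<t}Y_sx_s\Big),\qquad Y_s=\Pi_{[0,1]}\big(m_s+\hat c(\bar y_s)\big).$$
The sums run over the current epoch.
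2. If $i\le1$, post the pilot tariff. Otherwise:
   - Draw a residue modulo $J$ uniformly. Keep the fine blocks with that residue, and merge each run of the other blocks into one block.
   - Give a kept block with right endpoint $z$ the nominal cost $\alpha=\hat c(z)$. Give the merged block after it the cost $\hat c(z)+\mu J\Delta/2$. If a merged block precedes the first kept block, give it that block's cost minus $\mu J\Delta/2$.
   - Let $\hat G_t$ have density $\hat f(\cdot-\hat u_t)$. For each block, find a maximizer $\tau$ of $(w-\alpha)\hat G_t([w,\infty))$ over $[-1,2]$. Price the block at $\tau$ minus the average of $\hat c$ on it, or at $\rho/2$ if that is larger.

At the end of the epoch, recompute (3) from this epoch's bounds for the fine blocks, and interpolate linearly. If $i\ge1$, use the new $\hat c$ to form
$$\tilde f(w)=\frac1{n_ih_i}\sum_t\mathsf k\Big(\frac{m_t+\hat c(\bar y_t)-\hat u_t-w}{h_i}\Big).$$
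Among the $2L_1$-Lipschitz densities supported on $[-1,1]$ that are piecewise linear on the grid $T^{-1}\mathbb Z$, let $\hat f$ minimize the largest distance to $\tilde f$ at the grid points in $[-1,1]$.

The last step is a linear program, and each $\tau$ maximizes a piecewise cubic function. The algorithm therefore runs in time polynomial in $T$ and $d$.

**Proposition 4.4 (Estimation error).** *Consider an instance in $\mathcal P_\beta$ with $\beta\ge2$, and put $r_i^2=\delta_i^2+d\log T/n_i$. With probability at least $1-1/T$, the estimates produced in every epoch $i$ satisfy*
$$\max_k|\hat c(z_k)-c(z_k)|\lesssim h_i^\beta,\qquad\sum_t(\hat u_t-u_t)^2\lesssim n_ir_i^2,\qquad\|\hat f-f\|_\infty\lesssim r_i.\tag{6}$$
*The last two bounds concern $i\ge1$. The middle bound also holds in an unfinished last epoch.*

## 5 Regret Analysis

### 5.1 Upper Bound

In Algorithm 1, uncertainty about $c$ distorts the scores by order $\delta$ per period. By Proposition 3.5(a), a near-optimal rule has probability mass next to each of its thresholds, so its expected bonus is also of order $\delta$. The policy itself collects a total bonus of at most $K(\ell+1)$ in a phase. Because it competes with that rule, the expected sum of $\delta$ over the phase must be small, and so must the lost revenue.

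**Proposition 5.1 (Regret of a phase).** *Conditionally on the history at its start, a valid phase of random length $n$ has expected regret at most a constant times*
$$\big((K+d)\log T+\mathbb E[n]/K^2\big)\log T .$$

In Algorithm 2, Proposition 3.5(c) makes the loss quadratic in the errors (6). Summing over phases or epochs gives the main result.

**Theorem 5.2 (Regret upper bound).**

*(a) On $\mathcal P$, Algorithm 1 has $\mathrm{Reg}(T)\lesssim(T^{1/3}+d)\log^3T$.*

*(b) On $\mathcal P_\beta$ with $\beta\ge2$, Algorithm 2 has $\mathrm{Reg}(T)\lesssim T^{1/(2\beta-1)}\log T+d\log^2T$.*

### 5.2 Lower Bound

The hard instances have $c(s)=s/4$. In this subsection we therefore take $\mu,\kappa\le1/4\le L$, and $L_F$ at least a constant depending on $\beta$.

**Theorem 5.3 (Minimax lower bound).** *For every $\beta\ge1$ and every policy,*
$$\sup_{\mathcal P_\beta}\mathrm{Reg}(T)\gtrsim T^{1/\max\{3,2\beta-1\}}+d.$$
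*This holds even if the seller knows $c$ and observes $v_t$ after period $t$.*

**Corollary 5.4 (Minimax rate).** *The minimax regret is $\widetilde\Theta(T^{1/3}+d)$ on $\mathcal P$, and on $\mathcal P_\beta$ for $1\le\beta\le2$. It is $\widetilde\Theta(T^{1/(2\beta-1)}+d)$ on $\mathcal P_\beta$ for $\beta\ge2$.*

**Construction overview.** The optimal quantity for a customer depends on the density at his valuation. By Proposition 3.5(c), a good tariff estimates this quantity in mean square, so it also estimates the density. A single price faces a different obstacle: it must choose between two nearly tied modes.

**Proposition 5.5 (One price is harder).** *For every $\beta\ge1$, any policy that posts per-unit prices has worst-case regret $\gtrsim\sqrt T$ on $\mathcal P_\beta$ against the best per-unit price. This too holds when $c$ is known and past valuations are observed.*

## 6 Conclusion and Future Research

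When marginal utility declines with quantity, the revenue-optimal selling method is also the faster one to learn. The minimax regret for a whole tariff is at most of order $T^{1/3}+d$, up to logarithms, whatever the shape of the shock distribution.

The results rely on customers who optimize exactly with a common function $c$, and on very fine divisibility. They do not cover noisy quantity responses or indivisible units. Three further questions remain open: whether Assumption 3.3 can be dropped, whether Theorem 5.2(a) can be attained in polynomial time (Algorithm 1 enumerates its rules), and whether $\beta$ needs to be known.

## Appendix A: Proofs

**Proof roadmap.** We prove the geometric proposition first, then the estimation results, and finally the regret bounds. Three standard facts are used.

**(F1)** Let adapted events $A_t$ have conditional probabilities at least $\pi_t$, where $\pi_t$ is predictable. The probability that none of them occurs while $\sum_t\pi_t\ge x$ is at most $e^{-x}$. This holds because $\prod_{s\le t}\mathbf 1_{A_s^c}e^{\pi_s}$ is a supermartingale.

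**(F2)** (Freedman, 1975.) Let a martingale start at zero, with increments bounded by $b$ and total conditional variance at most $s^2$. It exceeds $2s\sqrt x+2bx$ in absolute value with probability at most $2e^{-x}$.

**(F3)** (Vovk, 2001; Azoury and Warmuth, 2001.) For any $n$ labels $Y_t\in[0,1]$, any covariates with $\|x_t\|_2\le1$ and any $\theta$, the forecasts in Algorithm 2 satisfy
$$\sum_t(\hat u_t-Y_t)^2\le\sum_t(x_t^\top\theta-Y_t)^2+T^{-2}\|\theta\|_2^2+d\log(1+nT^2).$$

### A.1 Proofs for the Model

**Proof of Proposition 3.5.** Let $V(a)=\sup_w(w-a)\bar G(w)$. This function is finite and convex on $\mathbb R$, with slopes in $[-1,0]$.

(a) For $a\in\mathcal A$, the choice $w=c(1)+\kappa$ gives $V(a)\ge(\kappa-\rho)\kappa/2\ge3\rho$. The supremum is attained because $\bar G$ is upper semicontinuous. A maximizer has $\bar G(w)\le1$ and $w-a\le3$, which gives the first two bounds. The inequality $(w+\delta-a)\bar G(w+\delta)\le(w-a)\bar G(w)$ gives
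$$\bar G(w)-\bar G(w+\delta)\ge\frac{\delta\,\bar G(w)}{w-a+\delta}\ge\frac{\rho\delta}4 .$$

Suppose that $a<a'$ have maximizers $w>w'$. Adding the two optimality inequalities gives $\bar G(w)\ge\bar G(w')$, so the two tails are equal and positive. Then $w$ is strictly better than $w'$ at cost $a'$, a contradiction.

(b) By (1), the expected revenue of a schedule is $\int_0^1(\tau-c)\bar G(\tau)\,ds$. The schedule $\tau^\star$ maximizes the integrand, so $\mathrm{OPT}(G)=\int_0^1V(c(s))\,ds$.

The map $a\mapsto(\tau_G(\alpha)-a)\bar G(\tau_G(\alpha))$ is a supporting line of $V$ at $\alpha$. For almost every $s$, the loss on unit $s$ is therefore at most $\delta[V'(c(s)+\delta)-V'(c(s)-\delta)]$. Substituting $a=c(s)$ bounds the total loss by
$$\frac\delta\mu\int_{\mathbb R}\big[V'(a+\delta)-V'(a-\delta)\big]\,da\le\frac{2\delta^2}\mu .$$

(c) Put $\Gamma=\mathrm{Gap}_G(\tau)$, and note that $\Gamma\le3$. The average of $z_\tau$ and $z_{\tau^\star}$ is the allocation of a schedule. On the right side of (1), the middle term is $\mu$-strongly concave in the allocation and the other two are linear. Hence
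$$\mathrm{OPT}(G)\ge\mathrm{OPT}(G)-\frac\Gamma2+\frac\mu8\,\mathbb E_G(z_\tau-z_{\tau^\star})^2,$$
and so $\mathbb E_G(z_\tau-z_{\tau^\star})^2\le4\Gamma/\mu$.

The loss on unit $s$ is nonnegative and equals
$$(\tau^\star-\tau)\bar G(\tau^\star)+(\tau-c)\big(\bar G(\tau^\star)-\bar G(\tau)\big).$$
By (a), $\rho|\tau-\tau^\star|$ is at most this loss plus $3|\bar G(\tau)-\bar G(\tau^\star)|$. The sets $\{s:\tau(s)\le v\}$ and $\{s:\tau^\star(s)\le v\}$ are nested, so $\int_0^1|\bar G(\tau)-\bar G(\tau^\star)|\,ds=\mathbb E_G|z_\tau-z_{\tau^\star}|$. Thus
$$\rho\|\tau-\tau^\star\|_1\le\Gamma+6\sqrt{\Gamma/\mu}\lesssim\sqrt\Gamma .$$
The remaining bound follows from
$$|R(\tau,v)-R(\tau^\star,v)|\le\|\tau-\tau^\star\|_1+3|z_\tau(v)-z_{\tau^\star}(v)|.\tag{7}$$

(d) We have $\bar G'(w)\le\bar G(w-\delta)$. For $w\ge a$ this gives $(w-a)\bar G'(w)\le V(a)+\delta$. Take the supremum over $w$, set $a=c(s)$ and integrate. $\square$

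### A.2 Proofs for the Contextual Policies

**Proof of Lemma 4.1.** The utility of $(k,m)$ is
$$\sum_{j\le k}\Delta_j(v-\sigma_j)+\zeta\int_0^m\big(v-c(z_k+\zeta s)-s\big)\,ds.$$
The maximum of the last term lies in $[0,\zeta]$, and $\zeta/\Delta_j\le\nu$. Comparing the chosen package with its neighbors, where they exist, gives
$$\sigma_k-\nu\le v\le\sigma_{k+1}+\nu.\tag{8}$$
This proves (b).

Next, $v-c(z_k)\ge0$. This is clear for $k=0$, and for $k\ge1$ inequality (8) gives $v-c(z_k)\ge p_k-L\Delta_k-\nu>0$. The integrand above is thus decreasing, nonnegative at $0$ and negative at $1$. Hence $m=v-c(z_k+\zeta m)$, which proves (a).

By (a),
$$p_k-m\in a_k-(v-\sigma_k)+[0,\nu],\qquad m-p_{k+1}\in b_{k+1}-(\sigma_{k+1}-v)-[0,\nu].$$
Together with (8), these give the lower bounds in (c). By (8), a right hit on block $j$ forces $k=j$, and a left hit forces $k=j-1$. In each case the bound is within $\eta/8+2\nu\le\eta/4$. $\square$

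**Proof of Lemma 4.2.** With a common price $p$, consecutive thresholds differ by at least $\mu\Delta$. With probability at least $\kappa$ we have $v\ge c(1)+\kappa$, and then $v-c_j\in[\kappa,1]$. Since $\eta\le L\Delta<\kappa$, each hit corresponds to an interval of prices of length $\eta/16$ inside $[\kappa/2,2]$. The density of $p$ there is at least $1/2$. $\square$

**Proof of Lemma 4.3.** In a valid phase, the errors $c(z_k)-\hat c(z_k)$ and $c_k-\hat c_k$ lie in $[0,\delta/2]$. Lemma 4.1(a) then gives the first part of (5). The second part holds with
$$o_k=3\delta-\eta_k-2\sum_{j<k}\eta_j-(c_k-\hat c_k).$$
The third holds because $\tau^{\phi_t}_k$ and $c_k-\hat c_k$ are nondecreasing in $k$.

By Lemmas 4.1(c) and 4.2 and (F1), the first phase is invalid with probability at most $2KT^{-4}$.

Now take a period in a valid phase and an open block $k$. Condition on the past and on $x_t,\phi_t,v_t$, leaving only $\xi_t$ random. Each kind of $\eta_k$-hit occurs when $\xi_t$ falls in an interval of length $\eta_k/16$ within distance $4\delta$ of $v_t-\tau_k^{\phi_t}$. Clipping has probability $T^{-3}$. The hit therefore has probability at least
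$$\pi_t=\frac{\eta_k}{32e^4\delta}\,e^{-|v_t-\tau_k^{\phi_t}|/\delta}-T^{-3}.$$
By (5), the increment of $X_k$ is at most $32e^5(\pi_t+T^{-3})$. So $\sum_t\pi_t\ge4\log T$ by the time $k$ is removed.

By (F1), outside an event of probability $2KT^{-4}$, every removed block has had both hits. Lemma 4.1(c) then shows that the next phase is valid. A union bound over the phases finishes the proof. $\square$

For Algorithm 2 we may assume $n_0<T$, since otherwise Theorem 5.2(b) is trivial. Every epoch then has $n_i\le2T$ and $\delta_i^2\ge1/(2T)$. Taking $C_0$ large makes all $h_i,\delta_i,r_i$ smaller than any given constant. In particular, all block lengths are in the range required by Section 4.1. The implicit constants in the next two proofs do not depend on $C_0$.

Put $A=2(L+1)$. Let $f_t$ and $\hat f_t$ be the densities of $G_t$ and $\hat G_t$, and let $D_t=\|\hat f_t-f_t\|_\infty$.

**Lemma A.1 (One plug-in period).** *In epoch $i\ge2$, write $\delta=\delta_i$. Suppose that $|\hat c-c|\le A\delta$ on $[0,1-\zeta]$ and $D_t\le\rho/24$.*

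*(a) For $20\nu\le\eta\le\delta$, each fine block is kept and gets a given kind of $\eta$-hit with conditional probability at least $\rho\eta/(64J)$.*

*(b) The conditional expected regret of the period is $\lesssim\delta^2+D_t^2$.*

*Proof.* The law $\hat G_t$ is admissible because its tails are within $3D_t$ of those of $G_t$. On each block, $|\alpha-c|\le(A+2LJ)\delta\le\rho$. By Proposition 3.5(a), the price floor does not bind. Hence the true thresholds satisfy $|\sigma-\tau|\le A\delta$.

Define
$$\Psi(w,a)=\hat G_t([w,\infty))-(w-a)\hat f_t(w),$$
the derivative in $w$ of the estimated profit at cost $a$. For $a\in\mathcal A$, it is $10L_1$-Lipschitz in each argument. Each block has $\Psi(\tau,\alpha)=0$. With Proposition 3.5(a), this gives $\hat f_t(\tau)\ge\rho/3$.

(a) Consecutive blocks have $\alpha'-\alpha\ge(\mu J/4-2A)\delta$. Their targets satisfy
$$10L_1(\tau'-\tau)\ge\Psi(\tau,\alpha')=(\alpha'-\alpha)\hat f_t(\tau)\ge\rho(\alpha'-\alpha)/3 .$$
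Fix $J$ so that $\rho(\mu J/4-2A)/(30L_1)\ge2A+1$. Consecutive true thresholds then increase by at least $\delta$. Within distance $\delta$ of each of them,
$$f_t\ge\rho/3-D_t-L_1(A+1)\delta\ge\rho/4 .$$
A fine block is kept with probability $1/J$, and a hit corresponds to an interval of valuations of length $\eta/16$. This proves (a).

(b) Between $\tau(s)$ and $\sigma(s)$ we have $|\Psi(\cdot,c(s))|\lesssim\delta$. Moving from $\tau$ to $\sigma$ therefore changes the revenue under $\hat G_t$ by $O(\delta^2)$. With Proposition 3.5(b), this gives $\mathrm{Gap}_{\hat G_t}(\sigma)\lesssim\delta^2$.

Let $\tau^\star$ be optimal for $G_t$, and put $\Gamma=\mathrm{Gap}_{G_t}(\sigma)$. Use (7), the bound $\int|z_\sigma-z_{\tau^\star}|\,dv\le\|\sigma-\tau^\star\|_1$ and Proposition 3.5(c) to get
$$\Gamma\le\mathrm{Gap}_{\hat G_t}(\sigma)+D_t\int_{-1}^2|R(\tau^\star,v)-R(\sigma,v)|\,dv\lesssim\delta^2+D_t\sqrt\Gamma .$$
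Thus $\Gamma\lesssim\delta^2+D_t^2$. By Lemma 4.1(b), the payment is at least $R(\sigma,v_t-2\nu)$. Since $f_t$ is bounded, this shift costs $O(\nu)$ in expectation. $\square$

**Proof of Proposition 4.4.** We use induction over epochs. The first bound of (6) in epoch $i-1$ implies that, during epoch $i$,
$$|\hat c-c|\le(L+1)\delta_{i-1}\le A\delta_i-\nu\quad\text{on }[0,1-\zeta].\tag{9}$$
Here we used $\delta_{i-1}\le\sqrt2\,\delta_i$ and took $C_0$ large. Earlier epochs enter the argument only through (9) and the smallness of $\|\hat f-f\|_\infty$, so the constants do not grow with $i$. We now drop the index $i$.

*Step 1: the index.* Let $e_t=\hat u_t-u_t$. By (9) and Lemma 4.1(a), $|Y_t-v_t|\le A\delta$. Expanding the squares in (F3) gives
$$\sum e_t^2\le2\sum e_t\epsilon_t+2A\delta\sum|e_t|+O(d\log T).$$
Since $|\epsilon_t|\le1$, the process $\exp\sum(e_t\epsilon_t/4-e_t^2/32)$ is a supermartingale. With probability at least $1-T^{-3}$, the first term on the right is therefore at most $\frac14\sum e_t^2+24\log T$. The second is at most $\frac14\sum e_t^2+4A^2n\delta^2$. This proves the middle bound.

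*Step 2: the utility.* For $i\ge2$ we have $D_t\lesssim r+|e_t|$. By Step 1 and Markov's inequality, $D_t\le\rho/24$ in at least half of the periods.

Take $\eta=C\log T/n=Ch^{2\beta-1}$, with $C$ a large constant. For large $C_0$ we have $20\nu\le\eta\le\min\{\delta,\mu\Delta\}$. Apply (F1) with Lemma A.1(a), or with Lemma 4.2 if $i\le1$. Outside an event of probability $O(T^{-3})$, every fine block gets both $\eta$-hits. The error in (3) is then at most $\lceil1/\delta\rceil\eta/2\lesssim h^\beta$.

*Step 3: the density.* Let $f^\circ$ be $\tilde f$ with $v_t$ in place of $m_t+\hat c(\bar y_t)$. Under $\mathbb P_t$, the variable $v_t-\hat u_t$ has density $f(\cdot+e_t)$. By Taylor expansion, $h^{-1}\mathsf k((v_t-\hat u_t-w)/h)$ has conditional mean $f(w)+O(h^{\beta-1}+|e_t|)$. Its size and its conditional variance are $O(1/h)$.

Since $\log T/(nh)=\delta^2$, (F2) and Step 1 give $|f^\circ(w)-f(w)|\lesssim r$. Also by (F2), only $O(nh)$ periods have $|v_t-\hat u_t-w|\le2h$. Both statements hold at all grid points outside an event of probability $O(T^{-3})$.

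By Step 2, $|m_t+\hat c(\bar y_t)-v_t|\lesssim h^\beta$, and this error is at most $h$ for large $C_0$. Since $\mathsf k$ is Lipschitz,
$$|\tilde f(w)-f^\circ(w)|\lesssim\frac1{nh}\cdot nh\cdot\frac{h^\beta}h=\delta .$$
The normalized linear interpolant of $f$ is feasible in the definition of $\hat f$ and lies within $O(1/T)$ of $f$. Hence $\|\hat f-f\|_\infty\lesssim r$. A union bound over the epochs completes the proof. $\square$

### A.3 Proofs for the Regret Bounds

**Proof of Proposition 5.1.** Let $Q_t$ be the weights used in period $t$, and write $\langle Q_t,\cdot\rangle$ for an average over rules. Under $\mathbb P_t$, let $H_t$ be the law of $v_t-\xi_t$, and let $H'_t$ be the law of $v_t'=\hat v_t-\xi_t$. Both are admissible, by (5) and the symmetry of $\xi_t$. Proposition 3.5(d) gives
$$\mathrm{OPT}(G_t)-W\le\mathrm{OPT}(H'_t)\le\mathrm{OPT}(H_t)+\delta.\tag{10}$$
Define $\Gamma_t=\sum_\phi Q_t(\phi)\,\mathrm{Gap}_{H'_t}(\tau^\phi)\ge0$. Since $0\le g_t(\phi)-R(\tau^\phi,v'_t)\le\delta$,
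$$\mathrm{OPT}(H_t')-\Gamma_t\le\mathbb E_t\langle Q_t,g_t\rangle\le\mathrm{OPT}(H'_t)-\Gamma_t+\delta.\tag{11}$$

*Step 1: payments.* Let $\bar g_t\ge g_t$ be the score computed with $v_t+\delta$ in place of $\hat v_t$. By (5), each block counted in $\bar g_t(\phi_t)$ has $\sigma_k\le v_t-\delta$, so it is bought. All prices are positive, so the payment is at least $\bar g_t(\phi_t)-W-3\delta$.

Under $\mathbb P_t$, the function $\bar g_t$ is independent of $\phi_t$. Hence $\mathbb E_t\bar g_t(\phi_t)\ge\mathbb E_t\langle Q_t,g_t\rangle$. By (10) and (11),
$$\mathrm{OPT}(G_t)-\mathbb E_tP_t(y_t)\le\Gamma_t+9\delta\log T.\tag{12}$$

*Step 2: a near-optimal rule.* The law of $\epsilon_t-\xi_t$ is fixed during the phase. Define a rule $\phi^\star$ as follows.

- Take $\theta$ within $T^{-3}$ of $\theta_\star$, and $\gamma_k=\lfloor Kc_k\rfloor$.
- Let $w_j^\star$ maximize $(w-j/K)\,\mathbb P(\epsilon_t-\xi_t\ge w)$ over $[-1,2]$.
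- Let $w_j$ be $w^\star_j-T^{-3}$, rounded down to the grid.

In period $t$, block $k$ uses the index $j=\gamma_k-\lfloor Ku\rfloor$. The numbers $\alpha_k=u_t+j/K$ are nondecreasing in $k$ and satisfy $|\alpha_k-c_k|\le2/K$. By translation, $u_t+w_j^\star$ is a choice of $\tau_{H_t}(\alpha_k)$. By Proposition 3.5(a), the two maxima in (4) then have no effect, and
$$0\le\tau_{H_t}(\alpha_k)-\tau_k^{\phi^\star}\le3T^{-3}.$$

We have $g_t(\phi^\star)\ge R(\tau^{\phi^\star},v_t-\xi_t)$. Rounding the thresholds down loses at most $3T^{-3}$, because prices remain positive. So Proposition 3.5(b) gives $\mathbb E_tg_t(\phi^\star)\ge\mathrm{OPT}(H_t)-O(K^{-2})$. With (10) and (11),
$$\mathbb E_t\big[g_t(\phi^\star)-\langle Q_t,g_t\rangle\big]\ge\Gamma_t-2\delta-O(K^{-2}).\tag{13}$$

*Step 3: the bonus of this rule.* Let $w=\tau_{H_t}(\alpha_k)$. Proposition 3.5(a) and the form of the density of $\xi_t$ give
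$$\frac{\rho\delta}4\le\mathbb P_t\big(v_t-\xi_t\in[w,w+\delta)\big)\le\frac e2\,\mathbb E_te^{-|v_t-w|/\delta}+T^{-3}.$$
The expectation on the right is therefore at least $\rho\delta/6$. Also, $|\hat v_t-\tau_k^{\phi^\star}|\le|v_t-w|+2\delta$. If $\delta>1/T$, the open blocks have $\sum_{k\in O}\eta_k>\delta/16$. In that case
$$\Lambda\,\mathbb E_tB_t(\phi^\star)\ge\frac{\Lambda\rho\delta}{96e^2}\ge4\delta .\tag{14}$$
If $\delta\le1/T$, the left side is zero, which is at least $4\delta-4/T$.

*Step 4: the bonus of the policy.* Replacing $\hat v_t$ by $v_t$ changes each $B_t(\phi)$ by a factor of at most $e$, and $v_t$ is independent of $\phi_t$. Thus $\mathbb E_t\langle Q_t,B_t\rangle\le e^2\,\mathbb E_tB_t(\phi_t)$. Every counter ends the phase below $\ell+1$, so
$$\mathbb E\sum_t\langle Q_t,B_t\rangle\le e^2K(\ell+1).\tag{15}$$

*Step 5: exponential weights.* Let $\tau'_t$ be optimal for $H'_t$, and put
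$$Z_t(\phi)=g_t(\phi)+\Lambda B_t(\phi)-R(\tau'_t,v'_t).$$
The subtracted term is common to all rules, so it does not affect the weights. We have $|\lambda Z_t|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\log\langle Q_t,e^{\lambda Z_t}\rangle\le\lambda\langle Q_t,Z_t\rangle+\lambda^2\langle Q_t,Z_t^2\rangle$. Telescoping yields, on every path,
$$\sum_t\big[Z_t(\phi^\star)-\langle Q_t,Z_t\rangle\big]\le\frac{\log|\Phi|}\lambda+\lambda\sum_t\langle Q_t,Z_t^2\rangle.\tag{16}$$

Proposition 3.5(c), applied to $H'_t$, gives
$$\lambda\,\mathbb E_t\langle Q_t,Z_t^2\rangle\le3\lambda\big(C_1\Gamma_t+\delta^2+\Lambda^2\,\mathbb E_t\langle Q_t,B_t\rangle\big)\le\frac{\Gamma_t}2+\delta+3\Lambda\,\mathbb E_t\langle Q_t,B_t\rangle .$$
Whether a period belongs to the phase is determined before that period. We may therefore take expectations in (16) and insert (13)–(15). The result is
$$\mathbb E\sum_t\Big(\frac{\Gamma_t}2+\delta\Big)\lesssim(K+d)\log T+\frac{\mathbb E[n]}{K^2}.$$
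Combining this with (12) proves the proposition. $\square$

**Proof of Theorem 5.2.** (a) The pilot lasts $O(K\log^2T)$ periods. By Lemma 4.3, invalid phases contribute at most $1$ to the expected regret. Summing Proposition 5.1 over the $O(\log T)$ phases gives $O((K+d)\log^3T+TK^{-2}\log T)$.

(b) Epochs $0$ and $1$ last $O(d\log T)$ periods. Failure of Proposition 4.4 contributes at most $1$. On the event of that proposition, each later period has conditional expected regret
$$\lesssim\delta_i^2+D_t^2\lesssim r_i^2+(\hat u_t-u_t)^2 .$$
The first inequality is Lemma A.1(b) if $D_t\le\rho/24$, and is trivial otherwise. By (6), epoch $i$ therefore costs
$$\lesssim n_ir_i^2\le n_i^{1/(2\beta-1)}\log T+d\log T.$$
The lengths $n_i$ double, so summing over the epochs gives the claim. $\square$

**Proof of Theorem 5.3.** Let $f_0(v)\propto\exp\{-1/(v(1-v))\}$ on $(0,1)$. This density is infinitely differentiable on $\mathbb R$, log-concave, and symmetric about $1/2$.

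*Step 1: perturbed instances.* Suppose that $\beta\ge2$, and take a constant covariate with $u_t=1/2$. For a valuation density $f_\omega$ with tail $S_\omega$, write $\chi_\omega(v)=v-S_\omega(v)/f_\omega(v)$. By log-concavity, $\chi_0'\ge1$, and $\chi_0$ increases from $-\infty$ to $1$.

Let $I=\chi_0^{-1}([1/12,1/6])$ and $h=T^{-1/(2\beta-1)}$. Place $M=\lfloor|I|/h\rfloor$ disjoint intervals $I_j=[s_j,s_j+h)$ in $I$. Fix a nonzero smooth function $\psi$ supported in $[0,1]$, with $\int\psi=\int s\psi(s)\,ds=0$. For $\omega\in\{\pm1\}^M$ and a small constant $\iota>0$, set
$$f_\omega(v)=f_0(v)+\iota h^{\beta-1}\sum_j\omega_j\,\psi\big((v-s_j)/h\big).$$

The perturbation and its derivative are $O(\iota)$. For small $\iota$, it follows that $f_\omega\ge f_0/2$, that $\chi_\omega$ is increasing, and that $\chi_\omega(I)\subset[0,1/4]$. Each $f_\omega$ is a density with mean $1/2$ and $S_\omega(1/2)\ge1/4$. Its distribution function has a $\beta$-Hölder constant bounded independently of $T$ and $\omega$. So all these instances belong to $\mathcal P_\beta$.

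*Step 2: separation.* The derivative of $(w-a)S_\omega(w)$ is $f_\omega(w)(a-\chi_\omega(w))$. The optimal allocation on $I$ is therefore $z_\omega=4\chi_\omega$. On $I_j$ it depends only on $\omega_j$, because each bump integrates to zero. Its two possible values differ by
$$\frac{8\iota h^{\beta-1}\psi\,S_0}{f_0^2-\iota^2h^{2\beta-2}\psi^2}+O(h^\beta),$$
where $\psi$ is evaluated at $(v-s_j)/h$. Their squared $L^2(I_j)$ distance is thus $\gtrsim h^{2\beta-1}$.

*Step 3: testing.* Flipping one $\omega_j$ changes the law of $T$ valuations by Kullback–Leibler divergence $O(T\iota^2h^{2\beta-1})=O(\iota^2)$. For small $\iota$, the total variation distance is at most $1/2$.

The allocation $z_t$ induced by $P_t$ is a function of past valuations and the seller's randomization. Averaged over the two values of $\omega_j$, it therefore has $\mathbb E\int_{I_j}(z_t-z_\omega)^2\gtrsim h^{2\beta-1}$. Average over the other coordinates and sum over $j$. Since $f_\omega$ is bounded below on $I$, Proposition 3.5(c) gives average regret $\gtrsim h^{2\beta-2}$ in each period. The total is $\gtrsim T^{1/(2\beta-1)}$.

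For $1\le\beta<2$, use the family built for $\beta=2$, which lies in $\mathcal P_\beta$.

*Step 4: dimension.* Let the shock be $(U-1/2)/4$, where $U$ has density $f_0$. Draw the coordinates of $\theta_\star$ independently and uniformly from $\{5/8,7/8\}$. Present the standard basis vectors in turn. In each of the first $d$ periods, the past says nothing about $u_t$.

If $u_t=7/8$, all optimal thresholds are at least $3/4$. If $u_t=5/8$, they have tail probability at least $\rho$ by Proposition 3.5(a), so they lie below $3/4$ by a constant. By Proposition 3.5(c), every tariff has a constant gap in one of the two cases. The regret is therefore $\gtrsim d$. The larger of the two lower bounds is at least half their sum. $\square$

**Proof of Proposition 5.5.** Let $G^1$ and $G^2$ be smooth laws on $[0.49,0.5]$ and $[0.99,1]$. Use a constant covariate and the valuation law $(1-\pi)G^1+\pi G^2$, with $u_t$ equal to its mean. For $\pi\in[1/4,1/2]$, this is an instance in $\mathcal P_\beta$. The response is $q(s)=\Pi_{[0,1]}(4s)$, and the revenue of each price is affine in $\pi$.

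The best price $p\ge1/2$ earns $\pi M_2$, for some $M_2\in[0.74,0.75]$. The best price $p\le1/2$ earns at least $0.24$ when $\pi=1/4$. It earns at most $\max_pp(3/2-2p)=9/32$ when $\pi=1/2$. By continuity, the two maxima are equal at some $\pi_0\in(1/4,1/2)$.

At $\pi_0$, the revenue of the high optimal price has slope at least $0.74$ in $\pi$. That of the low optimal price has slope at most $1/2$. The optimal revenue $M(\pi)$ therefore satisfies
$$M(\pi_0+\varepsilon)+M(\pi_0-\varepsilon)-2M(\pi_0)\ge0.24\,\varepsilon .$$
The revenues of any price at $\pi_0\pm\varepsilon$ sum to at most $2M(\pi_0)$, so its two losses sum to at least $0.24\,\varepsilon$.

Take $\varepsilon$ to be a small constant times $T^{-1/2}$. The two laws of $T$ valuations are then within total variation distance $1/2$. In every period, the expected losses under the two instances sum to at least $0.12\,\varepsilon$. One of the two instances thus has regret $\gtrsim\sqrt T$. $\square$
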